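\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage, amsmath}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\E}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\Ry}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\inte}{\mathrm{int}\,}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Krein-Milman and Choquet theorems in topological monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

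\begin{abstract}
We ask which points generate a compact convex subset of a locally convex, semidivisible topological monoid. The Krein-Milman theorem, known for groups and for semilattices, fails in this generality. We show that $[0,\infty]$ is the only obstruction, and that the theorem always holds once rays are allowed. In the metrisable case we also prove a strong law of large numbers and a Choquet theorem.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Convexity makes sense in any commutative monoid. Following Borwein and Giladi~\cite{BG18}, a subset $A$ is called convex if
\begin{align}\label{def convex}
mx=\sum_{i=1}^n m_ix_i,\quad x_i\in A,\quad m_i\in\N=\{1,2,\dots\},\quad m=\sum_{i=1}^n m_i \quad\Longrightarrow\quad x\in A.
\end{align}
In a topological vector space the closed convex sets are the usual ones, and in a semilattice the convex sets are the subsemilattices. A Krein-Milman theorem is known at both ends. In~\cite{BG16} it is obtained for connected, semidivisible, locally convex groups by means of real additive functions. It is observed there that such functions vanish on a semilattice, where the theorem nevertheless holds by an order-theoretic argument of Poncet~\cite{Pon14}. We ask what is true between these ends, in a monoid which is neither cancellative nor idempotent.

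Several lines of work come close. A compact convex subset of a topological vector space which has a base of open convex sets embeds in a locally convex space~\cite{JOT76, Law76, Rob78}; without local convexity it may have no extreme point~\cite{Rob77}. Klee~\cite{Kle57} used extreme rays to treat locally compact sets. The algebra of convex sets without cancellation is described in~\cite{Sto49, RS90}, and sandwich and barycentre theorems in the $T_0$ setting of domain theory appear in~\cite{Kei08, GL25}. Compact non-cancellative cones arise as cones of traces on C*-algebras~\cite{ERS11, MR20}. For Krein-Milman theorems in abstract convexity, see~\cite{Vel93} and the discussion in~\cite{Pon14}. We know of no Krein-Milman or Choquet theorem which covers the mixed case.

We answer the question in two ways. First, every compact convex set is the closed convex hull of its irreducible points and irreducible rays (Theorem~\ref{thm km}). The points alone suffice, for the set and all its closed convex subsets, exactly when it contains no copy of $[0,\infty]$ (Corollary~\ref{cor obstruction}). Second, on a metrisable compact convex set the means of independent, identically distributed points always converge almost surely (Theorem~\ref{thm slln}). Every point is such a limit for a law carried by the irreducible points and rays (Theorem~\ref{thm choquet}).

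The main difficulty is that all continuous additive maps into groups, semilattices and $[0,\infty]$ may be constant (Example~\ref{ex monotone}). In their place, Section~\ref{sec separate} provides half-spaces, faces, and a vector space attached to each point.

\subsection{Locally convex topological monoids basics}
All our monoids are commutative and Hausdorff, with continuous addition.

\begin{definition}[Locally convex and semidivisible monoids, \cite{BG16}]
A topological monoid $X$ is locally convex if its open convex sets form a base. It is semidivisible if $pX=X$ for some prime $p$.
\end{definition}

\emph{Throughout, $X$ is locally convex and semidivisible, and $K\subseteq X$ is nonempty, compact and convex.} Subsets of $K$ are called open or closed relative to $K$. Singletons are intersections of convex sets, so division is unique: if $mx=my$ with $m\in\N$, then $x=y$.

\begin{definition}[Extreme and irreducible points]
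A point $x\in K$ is extreme if every relation $mx=\sum m_ix_i$ as in~\eqref{def convex}, with $x_i\in K$, forces $x_i=x$ for all $i$. It is irreducible if $K\setminus\{x\}$ is convex. We denote these sets of points by $\E(K)\subseteq\I(K)$.
\end{definition}

The first notion is the one used in~\cite{BG16}, and the second is the one used in~\cite{Pon14}. The two-point semilattice has only one extreme point, so irreducible points cannot be avoided.

\begin{definition}[Irreducible rays]
A ray is the image of a continuous injection $r:(0,\infty)\to K$ such that $r(s)+r(t)=2r\big(\frac{s+t}2\big)$ for all $s,t$. A ray is irreducible if its complement in $K$ is convex. The union of all irreducible rays is denoted by $\Ry(K)$.
\end{definition}

\begin{example}[The compact half-line]\label{ex line}
Let $K=X=[0,\infty]$ under addition, or equivalently $[0,1]$ under multiplication. Then $\E(K)=\{0\}$ and $\I(K)=\{0,\infty\}$. The latter set is closed and convex, so the Krein-Milman theorem fails for both notions. Here $\Ry(K)=(0,\infty)$. \qede
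\end{example}

\begin{example}[Monotone functions]\label{ex monotone}
Let $K=X$ consist of the nondecreasing functions $f:(0,1)\to[0,\infty]$, modulo equality almost everywhere, with pointwise addition and convergence in measure. It is divisible, and it is compact and metrisable by Helly's selection theorem. The convex sets $\{f\mid f(s-)>c\}$ and $\{f\mid f(s+)<c\}$ form a subbase.

Since $f$ is the midpoint of $0$ and $2f$, an irreducible point is idempotent. Thus it is one of the functions $e_s=\infty\cdot 1_{(s,1)}$, $0\le s\le1$, and these are all irreducible. They form a closed convex arc from $e_1=0$ to the absorbing element $e_0$. The sets $\{c1_{(s,1)}\mid 0<c<\infty\}$, $s<1$, are irreducible rays.

Let $\varphi$ be a continuous additive map on $X$. If the target is a group or $[0,\infty]$, then its idempotents form a discrete set, so $\varphi(0)=\varphi(e_0)$. If the target is a semilattice, then $\varphi$ takes the same value at all the constant functions $2^n$, $n\in\Z$, so again $\varphi(0)=\varphi(e_0)$. In each case $\varphi(f)=\varphi(f+e_0)=\varphi(e_0)$ for all $f$. \qede
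\end{example}

\section{Separation theorems in monoids}\label{sec separate}

\subsection{Real convex combinations}
Compactness supplies the scalars which the monoid lacks.

\begin{prop}[Real convex combinations]\label{prop real}
There is a continuous map $(t,x,y)\mapsto[x,y]_t$ from $(0,1)\times K^2$ to $K$ such that $m[x,y]_{k/m}=(m-k)x+ky$ for all integers $0<k<m$.
\end{prop}

\begin{proof}
Let $pX=X$ and $\D=\Z[1/p]\cap(0,1)$. For $t\in\D$ the formula defines a unique point $[x,y]_t\in K$. The map $(x,y)\mapsto[x,y]_t$ has a closed graph, so it is continuous.

Fix $x,y$ and put $f(t)=[x,y]_t$ for $t\in\D$. By uniqueness of division, $f(t_1)+\dots+f(t_m)$ depends only on $m$ and $t_1+\dots+t_m$. Hence the preimage under $f$ of a convex set is an interval of $\D$. Let $r\in(0,1)$. If $f$ had two cluster points as $t\uparrow r$, disjoint convex neighbourhoods of them would give disjoint intervals, both accumulating at $r$ from the left. This is impossible, so $u=f(r-)$ exists, and likewise $v=f(r+)$ exists.

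If $s<r<t$ are in $\D$ and close to $r$, with $s+t<2r$, then $s+t=s_1+s_2$ for some $s_1,s_2\in\D\cap(s+t-r,r)$. Letting $s,t\to r$ gives $u+v=2u$. By symmetry $u+v=2v$, so $u=v$. If $r\in\D$, then $2f(r)=f(r-\delta)+f(r+\delta)$ for small $\delta\in\D$, so $f(r)=u$. As $K$ is regular, $f$ extends continuously to $(0,1)$. Letting $t_1,\dots,t_m\in\D$ tend to $k/m$ with sum $k$ gives the stated formula.

Finally, let $V$ be an open convex neighbourhood of $[x,y]_r$. Choose $s<r<t$ in $\D$ with $[x,y]_s,[x,y]_t\in V$. This persists for $(x',y')$ near $(x,y)$, and then $[x',y']_{r'}\in\overline V$ for $s<r'<t$. Joint continuity follows by regularity.
\end{proof}

By iteration we define $\sum\lambda_ix_i\in K$ for positive weights with sum one, continuously in all arguments. By density of the rational weights, terms may be permuted, split and grouped as in a vector space. That is, $K$ is a barycentric algebra. Terms may not be cancelled. Terms of weight zero are omitted, so $[x,y]_0=x$, although $[x,y]_t$ need not tend to $x$ as $t\downarrow0$. Subscripts lie in $(0,1)$ unless stated otherwise.

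A map is \emph{affine} if it preserves all the operations $[\cdot,\cdot]_t$. An affine map from an open interval of $\R$ into $K$ is continuous, and it has limits at both ends by the cluster point argument above. Rays are exactly the injective affine images of $(0,\infty)$.

From now on, a convex subset of $K$ means one that is stable under all the $[\cdot,\cdot]_t$. This agrees with~\eqref{def convex} for closed sets, by continuity. It also agrees for open sets and for complements of rays. Indeed, if such a set satisfies~\eqref{def convex} and contains $x,y$, then it contains $[x,y]_t$ for all $t$ outside a nowhere dense set, and hence for all $t$ by taking midpoints. Closures of convex sets are convex in either sense, so $\overline{\conv}$ is unambiguous.

\subsection{Half-spaces, faces and ideals}

\begin{definition}[Half-spaces, faces and ideals]
A half-space is a convex subset of $K$ with convex complement. A set $J\subseteq K$ is an ideal if $[y,z]_t\in J$ whenever $y\in J$ and $z\in K$. A face is a convex set, possibly empty, whose complement is an ideal.
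\end{definition}

Ideals are convex, and a face of a face is a face. A point $x$ is extreme if and only if $\{x\}$ is a face. For the nontrivial direction, let $x=[y,z]_t$ be extreme, with $t\le\frac12$. Then $x$ is the midpoint of $y$ and another point of the segment, so $y=x$. Hence $x=[x,z]_s$ for all $s\le t$, and a rational $s$ gives $z=x$.

The next fact is a form of a standard cancellation rule; compare~\cite{RS90, ERS11}.

\begin{prop}[Restricted cancellation]\label{prop cancel}
For $y,z\in K$, the set
\[N(y,z)=\big\{b\in K~\big|~[b,y]_t=[b,z]_t\big\}\]
does not depend on $t$ and is a closed ideal. If it contains both $y$ and $z$, then $y=z$.
\end{prop}

\begin{proof}
Suppose $[b,y]_t=[b,z]_t$. In a convex combination in which $b$ has weight $\beta>0$, any weight $\delta\le\beta t$ can be moved from $y$ to $z$, by grouping it with weight $\delta(1-t)/t$ of $b$. Repeating this moves any amount. Hence $[[b,w]_r,y]_s=[[b,w]_r,z]_s$ for all $w\in K$ and all $r,s$. This gives the independence of $t$ and the ideal property, and closedness is clear. If $y,z\in N(y,z)$, then $y=[y,z]_{1/2}=z$.
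\end{proof}

Our first separation result is the classical argument of Stone and Kakutani; see~\cite{Vel93}.

\begin{prop}[Separation by half-spaces]\label{prop half}
Let $A,V\subseteq K$ be disjoint nonempty convex sets, with $V$ open. Then some closed half-space contains $A$ and misses $V$.
\end{prop}

\begin{proof}
Let $C$ be a maximal convex set which contains $A$ and misses $V$. By maximality it is closed. If $y_1,y_2\notin C$, there are $c_i\in C$ and $t_i\in[0,1)$ with $v_i=[y_i,c_i]_{t_i}\in V$. Given $s$, a suitable convex combination of $v_1,v_2$ is a convex combination of $[y_1,y_2]_s$, $c_1$ and $c_2$. It lies in $V$, so $[y_1,y_2]_s\notin C$.
\end{proof}

The second is modelled on prime ideal arguments for rings and continuous lattices. For a convex set $V\subseteq K$, put
\[F(V)=\big\{y\in K~\big|~[y,w]_t\in V\text{ for some } w\in K\text{ and some } t\big\}.\]
This set is convex by the computation just made, and its complement is an ideal. It is therefore the smallest face containing $V$. It is open if $V$ is open.

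\begin{prop}[Separation by faces]\label{prop faces}
Let $J$ be an ideal and let $z\in K\setminus J$.
\begin{enumerate}
\item[(i)] If $J$ is closed, then some open face contains $z$ and misses $J$.
\item[(ii)] If $J$ is open, then some closed face contains $z$ and misses $J$.
\end{enumerate}
Moreover, the following hold.
\begin{enumerate}
\item[(iii)] A nonempty convex set covered by finitely many faces lies in one of them.
\item[(iv)] If $[x,y]_{1/2}=x$ and $y\ne x$, then some open face contains $y$ but not $x$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), take $F(V)$, where $V$ is an open convex neighbourhood of $z$ missing $J$.

For (ii), enlarge $J$ to the union of all open ideals missing $z$. For $y\in K$, the set $J_{y,t}=\{w\mid[y,w]_t\in J\}$ is an open ideal, since $w\mapsto[y,w]_t$ is continuous and affine. As $z\notin J_{z,t}$, we have $J_{z,t}\subseteq J$ for all $t$. So if $y\notin J$, then $z\notin J_{y,t}$, whence $J_{y,t}\subseteq J$. This says that $K\setminus J$ is convex.

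For (iii), if the set had a point outside each of the faces, the mean of these points would lie in none of them.

For (iv), we have $x\in N(x,y)$, so $y\notin N(x,y)$ by Proposition~\ref{prop cancel}. Now apply (i).
\end{proof}

\subsection{The vector space attached to a point}
For $x\in K$, let $J_x$ be the smallest closed ideal containing $x$, and put
\[F_x=F(\{x\}),\qquad G_x=\Big\{y\in K~\Big|~\lim_{t\downarrow0}\,[x,y]_t=x\Big\},\qquad L_x=G_x\cap J_x.\]
The following is a topological variant of the decomposition in~\cite{RS90}. It uses Stone's theorem~\cite{Sto49}: a barycentric algebra in which $[w,y]_s=[w,z]_s$ implies $y=z$ is isomorphic to a convex subset of a real vector space.

\begin{prop}[Linearisation]\label{prop linear}
Let $x\in K$.
\begin{enumerate}
\item[(i)] $G_x$ is a face. Hence $F_x\subseteq G_x$, and $[u,y]_t\in L_x$ for $u\in L_x$ and $y\in G_x$.
\item[(ii)] There is an affine map $\pi_x$ from $G_x$ into a real vector space, with $\pi_x(x)=0$, such that $\pi_x(y)=\pi_x(z)$ if and only if $x\in N(y,z)$. It is injective on $L_x$.
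\item[(iii)] If $u\in L_x$ and $y\in G_x$, then $[u,y]_t\to u$ as $t\downarrow0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Since $y\mapsto[x,y]_t$ is affine, $G_x$ is convex. Let $[y,y']_s\in G_x$, and let $z,z'$ be the limits of $[x,y]_t$ and $[x,y']_t$ as $t\downarrow0$. Then $[z,z']_s=x$. For every $r$,
\[z=\lim_{t\downarrow0}\,[x,y]_{rt}=[x,z]_r=[z,z']_{s(1-r)}.\]
Letting $r\downarrow0$ gives $z=x$, that is, $y\in G_x$.

(ii) The relation $x\in N(y,z)$ is the kernel of the affine map $y\mapsto[x,y]_{1/2}$, so the quotient of $G_x$ by it is a barycentric algebra. Suppose that $w\in G_x$ and $x\in N([w,y]_s,[w,z]_s)$. Regrouping shows that $[x,w]_t\in N(y,z)$ for some $t$. As $N(y,z)$ is a closed ideal, it contains $[x,w]_t$ for all smaller $t$, and then it contains $x$. So Stone's theorem applies to the quotient. Also, by Proposition~\ref{prop cancel},
\begin{align}\label{eq inj}
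y,z\in J_x\ \text{ and }\ x\in N(y,z)\quad\Longrightarrow\quad y=z,
\end{align}
which gives the injectivity.

(iii) Let $u'=\lim_{t\downarrow0}[u,y]_t\in J_x$. Then
\[[x,u']_{1/2}=\lim_{t\downarrow0}\big[[x,y]_{t/(1+t)},u\big]_{(1-t)/2}=[x,u]_{1/2},\]
so $u'=u$ by~\eqref{eq inj}.
\end{proof}

Let $P_x=\pi_x(F_x)$. Every vector in this convex set has a negative multiple in it, so $E_x=\bigcup_n nP_x$ is a vector space.

\begin{definition}[Dimension of a point]
The dimension of $x\in K$ is $\dim x=\dim E_x$.
\end{definition}

The convex set $P_x^\circ=\bigcup_{0<t<1}tP_x$ meets every line of $E_x$ in an open set. Define
\[\sigma_x:P_x^\circ\to F_x\cap J_x,\qquad \sigma_x\big(t\pi_x(y)\big)=[x,y]_t\quad(y\in F_x).\]
This is a restriction of the inverse of $\pi_x|_{L_x}$. So it is well defined, injective and affine, and hence continuous along lines. For $v\in E_x$ and small $\eps>0$,
\begin{align}\label{eq split}
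x=\big[\sigma_x(-\eps v),\sigma_x(\eps v)\big]_{1/2}.
\end{align}
An affine function $h:F_x\to\R$ is constant on the fibres of $\pi_x$, so $h=h(x)+\ell\circ\pi_x$ for a linear functional $\ell$ on $E_x$.

\begin{prop}[Points of finite dimension]\label{prop closed}
If $\dim x<\infty$, then $P_x$ is closed and contains no line. For each $v\in P_x$, the fibre $F_x\cap\pi_x^{-1}(v)$ is compact and meets $J_x$.
\end{prop}

\begin{proof}
Here $P_x^\circ$ is the interior of $P_x$. Let $v\in\overline{P_x}$. As $F_x$ is a face,
\[F_x\cap\pi_x^{-1}(v)=\big\{y\in K~\big|~[x,y]_{1/2}=\sigma_x(v/2)\big\}.\]
This set is compact. It contains $z=\lim_{t\uparrow1}\sigma_x(tv)\in J_x$, because $[x,z]_{1/2}=\lim_{t\uparrow1}\sigma_x(tv/2)$. In particular $v\in P_x$.

If $P_x$ contained a line, then $P_x^\circ$ would contain a line $\R v$. Letting $t\to\infty$ in
\[\sigma_x(sv)=\big[\sigma_x((s-t)v),\sigma_x((s+t)v)\big]_{1/2}\]
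would show that $\sigma_x(sv)$ is independent of $s$, contrary to injectivity.
\end{proof}

\section{Extreme points in topological monoids}\label{sec km}

\subsection{Existence of extreme points}
We start from the proof of the classical theorem by maximal open convex sets, as in~\cite[V.7]{Con90}. By compactness and Zorn's lemma, every proper open convex subset of $K$ lies in a maximal one. Without cancellation there are two possibilities.

\begin{prop}[Maximal open convex sets]\label{prop maximal}
A maximal proper open convex set $U\subseteq K$ contains a nonempty open ideal or is a face.
\end{prop}

\begin{proof}
For $u\in U$, the set $U_{u,t}=\{y\mid[u,y]_t\in U\}$ is open, convex and contains $U$, so it is $U$ or $K$. These sets decrease as $t$ increases, and $U_{u,t}=U$ implies $U_{u,t^2}=U$. So the alternative does not depend on $t$.

The set of $u\in U$ with $U_{u,t}=K$ for all $t$ is an ideal, and it is open by compactness. Suppose that it is empty, and let $u=[z,y]_s\in U$. Then $y\in G_u$, so $[u,y]_t\in U$ for small $t$. Thus $y\in U_{u,t}=U$, and $U$ is a face.
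\end{proof}

\begin{prop}[Existence of extreme points]\label{prop exist}
Every nonempty closed face of $K$ contains an extreme point of $K$.
\end{prop}

\begin{proof}
By Zorn's lemma it is enough to show that $K$ is a singleton if it has no proper nonempty closed face. By Proposition~\ref{prop faces}(ii), such a $K$ has no proper nonempty open ideal. So every maximal proper open convex set is a face. If $K$ is not a singleton, then finitely many of these faces cover $K$, contrary to Proposition~\ref{prop faces}(iii).
\end{proof}

\begin{cor}\label{cor irr}
If $U$ is an open face and $F\not\subseteq U$ is a closed face, then $F\setminus U$ meets $\I(K)$.
\end{cor}

\begin{proof}
Let $c$ be an extreme point of the compact convex set $F\setminus U$, and suppose $c=[y,z]_t$ with $y,z\in K$. Then $y,z\in F$, and one of them, say $y$, is outside $U$. For $t<s<1$ we have $[y,z]_s\in F\setminus U$ and $c=[y,[y,z]_s]_{t/s}$. Hence $y=c$.
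\end{proof}

\begin{thm}[Maximum principle]
The only open convex subset of $K$ containing $\I(K)$ is $K$. Hence an upper semicontinuous $f:K\to\R$ whose sets $\{f<c\}$ are convex attains its maximum on $\I(K)$.
\end{thm}

\begin{proof}
Let $U\ne K$ be open and convex. Choose a closed face which is minimal among those not contained in $U$. Its irreducible points are irreducible in $K$, so we may assume that it is $K$. Enlarge $U$ to a maximal proper open convex set. By Proposition~\ref{prop faces}(ii) and minimality, $U$ contains no nonempty open ideal. So $U$ is a face, and Corollary~\ref{cor irr} gives an irreducible point outside $U$. For the last assertion take $U=\{f<\max f\}$.
\end{proof}

\subsection{The Krein-Milman theorem in monoids}
In a vector space the maximum principle would finish the proof. Example~\ref{ex line} shows that here it cannot. The next result produces the missing rays.

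\begin{prop}[Existence of irreducible rays]\label{prop ray}
Let $F$ be a face of $K$, and let $h:F\to[0,\infty)$ be an affine surjection with compact fibres. Then $h$ is unbounded on $F\cap\big(\E(K)\cup\Ry(K)\big)$.
\end{prop}

\begin{proof}
We may assume that $h<M$ on $F\cap\E(K)$ for some $M>0$. We claim that if $s\ge M$ and $z$ is an extreme point of $h^{-1}(s)$, then
\begin{align}\label{eq fibre}
F_z\cap h^{-1}(s)=\{z\}\qquad\text{and}\qquad h(F_z)=[\alpha,\infty)\ \text{ for some }\alpha<M,
\end{align}
and that $h|_{F_z}$ has compact fibres. Indeed, if $z=[y,y']_t$ and $h(y)=s$, then $h(y')=s$, so $y=z$. This is the first assertion. Write $h=s+\ell\circ\pi_z$ on $F_z$. The first assertion shows that $\ell$ is injective, so $\dim z\le1$. By Proposition~\ref{prop closed}, $h(F_z)$ is a closed interval, possibly a point, and the fibres of $h|_{F_z}$ are compact. The fibre over an endpoint is a closed face of $K$, so it meets $\E(K)$. Hence every endpoint is less than $M$. Since the interval contains $s$, the claim follows.

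Fix an extreme point $x$ of $h^{-1}(M)$, and let $s>M$. By the claim, $F_x\cap h^{-1}(s)$ is a nonempty closed face of $h^{-1}(s)$. It therefore contains an extreme point $z$ of $h^{-1}(s)$. By~\eqref{eq fibre}, the set $F_z\subseteq F_x$ meets $h^{-1}(M)$, and it can do so only at $x$. Thus $F_z=F_x$, and so $F_x\cap h^{-1}(s)=\{z\}$.

It follows that $h$ maps $R=F_x\cap\{h>M\}$ bijectively onto $(M,\infty)$, so $R$ is a ray. If $[y,y']_t\in R$, then $y,y'\in F_x$ and $h$ exceeds $M$ at one of them. Hence $R$ is irreducible.
\end{proof}

We now use Klee's theorem in finite dimensions~\cite{Kle57}, \cite[Theorem 1.4.3]{Sch14}: a closed convex set containing no line is the convex hull of its extreme points and of those half-lines which are faces.

\begin{prop}[Finite representation]\label{prop finite}
Let $\dim x<\infty$, and let $U$ be an open face, possibly empty, with $x\notin U$. Then there are $e_1,\dots,e_n\in\I(K)\cup\Ry(K)$ with $e_1\notin U$, and positive weights $\lambda_i$ with sum one, such that
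\begin{align}\label{eq rep}
\Big[x,\sum_{i=1}^n\lambda_ie_i\Big]_{1/2}=x.
\end{align}
\end{prop}

\begin{proof}
Let $\pi=\pi_x|_{F_x}$ and $T=F_x\cap\big(\I(K)\cup\Ry(K)\big)$. Since $K\setminus U$ is a closed ideal, it contains $J_x$. By Proposition~\ref{prop closed}, the fibre of $\pi$ over an extreme point of $P_x$ is a closed face of $K$ which meets $J_x$. By Corollary~\ref{cor irr}, it meets $T\setminus U$.

Suppose that a half-line $v+[0,\infty)w$ is a face of $P_x$. Then $v$ is an extreme point. Proposition~\ref{prop ray} applies to the preimage of the half-line, with $h$ given by $\pi=v+hw$. So the half-line lies in $\conv\,\pi(T)$.

By Klee's theorem, $\conv\,\pi(T)=P_x$, and there is some $e_1\in T\setminus U$. As $-\eps\pi(e_1)\in P_x$ for small $\eps$, we can write $0=\sum\lambda_i\pi(e_i)$ as a convex combination with $e_i\in T$ and positive weights. This is~\eqref{eq rep}.
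\end{proof}

It remains to find enough points of finite dimension. We do so by cutting with half-spaces, in the spirit of~\cite{Kle57, Dub62}.

\begin{thm}[Krein-Milman theorem for monoids]\label{thm km}
Let $K$ be a compact convex subset of a locally convex, semidivisible topological monoid. Then
\[K=\overline{\conv}\big(\I(K)\cup\Ry(K)\big).\]
\end{thm}

\begin{proof}
Let $B$ be the right side. We first show that $B$ contains every $x$ with $\dim x<\infty$. The set $Y=\{y\in B\mid[x,y]_{1/2}=x\}$ is compact and convex, and it is nonempty by Proposition~\ref{prop finite}. Suppose $x\notin Y$. By compactness and Proposition~\ref{prop faces}(iii),(iv), $Y$ lies in a single open face $U$ which misses $x$. For this $U$, Proposition~\ref{prop finite} gives a point $\sum\lambda_ie_i\in Y$ with $e_1\notin U$. This is impossible, since $U$ is a face.

Now suppose $x_0\in K\setminus B$. By Proposition~\ref{prop half} and the compactness of $B$, there are closed half-spaces $C_1,\dots,C_k$ containing $x_0$ whose intersection $D$ misses $B$. Let $x$ be an extreme point of $D$. Each set $H_i=\sigma_x^{-1}(K\setminus C_i)$ is convex, misses $0$, and meets every line of $E_x$ in an open set. By the algebraic Hahn-Banach theorem, some linear functional $\ell_i$ on $E_x$ is positive on $H_i$.

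If $\ell_i(v)=0$ for all $i$, then $\sigma_x(\pm\eps v)\in D$ for small $\eps$. By~\eqref{eq split} and extremality, $v=0$. Hence $\dim x\le k$, and so $x\in B\cap D$, a contradiction.
\end{proof}

\begin{cor}[The only obstruction]\label{cor obstruction}
The following are equivalent.
\begin{enumerate}
\item[(i)] Every nonempty closed convex $C\subseteq K$ satisfies $C=\overline{\conv}\big(\I(C)\big)$.
\item[(ii)] $K$ contains no affinely homeomorphic copy of $[0,\infty]$.
\item[(iii)] $K$ contains no ray.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm km} shows that (iii) implies (i), and Example~\ref{ex line} shows that (i) implies (ii). Finally, an injective affine map $r:(0,\infty)\to K$ extends by limits to a continuous affine map on $[0,\infty]$. Suppose $r(a)=r(b)$ with $a<b$. Then $r\big(\frac{a+s}2\big)=r\big(\frac{b+s}2\big)$ for all $s\in(0,\infty)$. This contradicts injectivity on $(0,\infty)$, whether or not $b$ is finite. So the extension is an embedding, and (ii) implies (iii).
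\end{proof}

\begin{remark}
In a group, cancellation gives both (ii) and $\I(K)=\E(K)$. We recover the Krein-Milman theorem of~\cite{BG16}, without connectedness. In a semilattice $[x,y]_t$ does not depend on $t$, which gives (iii), and we recover the conclusion of~\cite[Theorem 4.3]{Pon14} for compact convex sets. \qede
\end{remark}

\subsection{Milman converse theorem in monoids}
For the converse, the extreme points of~\cite{BG16} are the right notion.

\begin{thm}[Milman converse theorem for monoids]
If $A\subseteq K$ is closed and $K=\overline{\conv}(A)$, then $\E(K)\subseteq A$.
\end{thm}

\begin{proof}
Let $x\in K\setminus A$, and cover $A$ by closed convex sets $K_1,\dots,K_k$ which miss $x$. Each point of $\conv(A)$ is a convex combination of at most one point from each $K_i$, and some weight is at least $1/k$. So it has the form $[w,y]_{1/(k+1)}$ with $w\in K$ and $y\in\bigcup K_i$. The points of this form make up a compact set, which must contain $x$. Hence $x$ is not extreme.
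\end{proof}

\begin{remark}
We cannot replace $\E(K)$ by $\I(K)$. The closed convex hull of $\{(s,s^2)\mid 0\le s\le\infty\}$ in $[0,\infty]^2$ contains $\lim n^{-3/2}(n,n^2)=(0,\infty)$, which is irreducible. \qede
\end{remark}

\section{Choquet theorem for monoids}\label{sec choquet}

In this section $K$ is metrisable, and measures are Borel probability measures. Given a measure $\mu$, we let $\xi_1,\xi_2,\dots$ be independent random points with law $\mu$, and put $\bar\xi_n=\sum_{i=1}^n\frac1n\xi_i$.

\subsection{Affine functions at a point}
Fix $x\in K$, and write $G,J,L,\pi$ for $G_x,J_x,L_x,\pi_x$. The set $G=\{y\mid[x,y]_{1/n}\to x\}$ is Borel. On it, half-spaces give rise to real affine functions.

\begin{prop}[Semicontinuous coordinates]\label{prop coord}
There are affine functions $a_j:G\to\R$, $j\in\N$, with $a_j(x)=0$ and the following properties.
\begin{enumerate}
\item[(i)] Each $a_j$ is lower semicontinuous and locally bounded above.
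\item[(ii)] The $a_j$ separate the points of $L$.
\item[(iii)] Each neighbourhood of $x$ contains $\{u\in L\mid a_j(u)\le1\text{ for }j\le n\}$ for some $n$.
\item[(iv)] For all positive numbers $\beta_j$, the set $\{y\in G\mid a_j(y)\le\beta_j\text{ for all }j\}$ is compact.
\end{enumerate}
\end{prop}

\begin{proof}
For $w\ne w'$ in $K$, Proposition~\ref{prop half}, applied to disjoint open convex neighbourhoods, gives a closed half-space $C$ with $w\in\inte C$ and $w'\notin C$. By second countability, a sequence of closed half-spaces $C_j$ suffices for all pairs.

Fix $C=C_j$. If $L\subseteq C$ or $L\cap\inte C=\emptyset$, put $a_j=0$. Otherwise choose $c\in L\cap\inte C$ and $d\in L\setminus C$, taking $c=x$ if $x\in\inte C$. The convex set
\[\Delta=\pi(L\setminus C)-\pi(L\cap C)\]
misses $0$, since $\pi$ is injective on $L$.

By Proposition~\ref{prop linear}(iii), we can fix $\delta$ with $c'=[c,x]_\delta\in\inte C$ and $d'=[d,x]_\delta\notin C$. For $y\in G$, the point $[c,[x,y]_\eps]_\delta$ lies in $L$, has image $\pi(c')+\delta\eps\pi(y)$, and tends to $c'$ as $\eps\downarrow0$. The same holds with $d$ in place of $c$. Every vector in the span of $\pi(G)$ is a difference of positive multiples of vectors in $\pi(G)$. Therefore $\pi(d')-\pi(c')$ is an algebraic interior point of $\Delta$ in this span. So there is a linear functional $\ell$ which is nonnegative on $\Delta$ and positive at that point.

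Put $a_j=\ell\circ\pi$ and $\gamma=\sup_{L\cap C}a_j$. Then $a_j(c)<a_j(d)$, and $a_j\ge\gamma$ on $L\setminus C$. Since $[c,d]_\eps\in C$ for small $\eps$, we have $a_j(c)<\gamma$. If $u\in L\setminus C$, then $[u,c]_\eps\notin C$ for small $\eps$, so $a_j(u)>\gamma$. Thus
\begin{align}\label{eq half}
L\cap C=\{u\in L\mid a_j(u)\le\gamma\}.
\end{align}
If $c=x$, then $\gamma>0$, and we normalise so that $\gamma=1$.

Given $\beta\in\R$, there are $u\in L$ and $s\in(0,1)$ with $(1-s)a_j(u)+s\beta=\gamma$, because $a_j(c)<\gamma<a_j(d)$. For $y\in G$, the inequality $a_j(y)\le\beta$ is then equivalent to the closed condition $[u,y]_s\in C$. Next, given $y_0\in G$, choose $s$ with $[c,y_0]_s\in\inte C$. Then $(1-s)a_j(c)+sa_j(y)\le\gamma$ for $y\in G$ near $y_0$. This proves (i).

Part (ii) follows from~\eqref{eq half}. The sets $C_j$ with $x\in\inte C_j$ have intersection $\{x\}$, and for each of them $L\cap C_j=L\cap\{a_j\le1\}$. So (iii) follows by compactness.

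Finally, let $y$ be a limit of points $y_k$ of the set in (iv), and let $W$ be a closed neighbourhood of $x$. By (iii), there is $t_0>0$ such that $[x,y_k]_t\in W$ for all $k$ and all $t<t_0$. Hence $[x,y]_t\in W$ for $t<t_0$. Thus $y\in G$, and $a_j(y)\le\beta_j$ by (i).
\end{proof}

Let $\M$ be the set of measures $\mu$ on $G$ such that $\int a_j^+d\mu<\infty$ and $\int a_j\,d\mu\in[-\infty,0]$ for all $j$. The uniform bound in the next result plays the role of conuclearity in Thomas's theory of cones~\cite{Tho94}.

\begin{prop}[Moment bounds]\label{prop moments}
The set $\M$ has the following properties.
\begin{enumerate}
\item[(i)] If $\mu\in\M$, then $[x,\bar\xi_n]_{1/2}\to x$ almost surely.
\item[(ii)] There are $\kappa_j\in(0,\infty)$ such that $\int a_j^+d\mu\le\kappa_j$ for all $\mu\in\M$.
\item[(iii)] Let $\nu\in\M$, and let $(\mu_u)_{u\in G}$ be a Borel family of finitely supported measures on $G$ with $\int a_j\,d\mu_u=a_j(u)$ for all $j$. Then $\int\mu_u\,d\nu(u)\in\M$.
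\end{enumerate}
\end{prop}

\begin{proof}
(i) The point $[x,\bar\xi_n]_{1/2}$ lies in $L$. Apply the real strong law of large numbers to each $a_j$, and then Proposition~\ref{prop coord}(iii).

(ii) The set $Z=\{y\mid[y,z]_{1/2}=x\text{ for some }z\in K\}$ is a compact subset of $G$. By Proposition~\ref{prop coord}(i), there are an open set $O\supseteq Z$ and $\kappa_j>0$ such that $a_j\le\kappa_j$ on $O\cap G$. Let $(\eta_i,\eta_i')$ be $(\xi_i,x)$ if $a_j(\xi_i)>0$, and $(x,\xi_i)$ otherwise. Almost surely, the corresponding means satisfy
\[[\bar\eta_n,\bar\eta_n']_{1/2}=[x,\bar\xi_n]_{1/2}\to x.\]
So all cluster points of $\bar\eta_n$ lie in $Z$, and eventually $a_j(\bar\eta_n)\le\kappa_j$. On the other hand, $a_j(\bar\eta_n)\to\int a_j^+d\mu$ almost surely.

(iii) Given $\eps>0$, choose a Borel set $\Omega$ with $\nu(\Omega)>1-\eps$ on which each of the functions $u\mapsto\int a_j^+d\mu_u$ is bounded. The measure $\int_\Omega\mu_u\,d\nu+\nu|_{G\setminus\Omega}$ belongs to $\M$. By (ii), letting $\eps\to0$, the measure $\mu=\int\mu_u\,d\nu$ satisfies $\int a_j^+d\mu\le\kappa_j$. Fubini's theorem now gives $\int a_j\,d\mu=\int a_j\,d\nu\le0$.
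\end{proof}

Put $M_j=2^j\kappa_j$. By Markov's inequality,
\begin{align}\label{eq tail}
\mu\{a_j>\rho M_j\}\le2^{-j}/\rho\qquad(\mu\in\M,\ \rho>0).
\end{align}

\subsection{Barycentres}
For a finitely supported measure $\mu$, put $b(\mu)=\sum_y\mu(\{y\})\,y$. We extend this to all measures by sampling.

\begin{thm}[Strong law of large numbers]\label{thm slln}
For every measure $\mu$ on $K$ there is a point $b(\mu)\in K$ such that $\bar\xi_n\to b(\mu)$ almost surely.
\end{thm}

\begin{proof}
Let $B$ be the set of all limits of sequences $b(\mu_k)$, where the $\mu_k$ are finitely supported and converge weakly to $\mu$. It is nonempty, compact and convex. Let $x$ be an extreme point of $B$, and use the notation of the previous subsection for this $x$. Almost surely the empirical measures converge to $\mu$, so that all cluster points of $\bar\xi_n$ lie in $B$. By Proposition~\ref{prop moments}(i) and extremality, it is enough to prove that $\mu\in\M$.

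We begin with an observation. Let $\mu_k\to\mu$ be finitely supported with $b(\mu_k)\to x$, and let $A_k$ be sets with $t_k=\mu_k(A_k)\to0$. For large $k$, let $\mu_k'$ be $\mu_k$ conditioned on $K\setminus A_k$, and let $\mu_k''=2\mu_k-\mu_k'$. Both are probability measures tending to $\mu$, and $b(\mu_k)=[b(\mu_k'),b(\mu_k'')]_{1/2}$. By extremality,
\begin{align}\label{eq remove}
b(\mu_k')\to x\qquad\text{and}\qquad b(\mu_k'')\to x.
\end{align}

Take such a sequence $\mu_k$, and partition $K$ into finitely many Borel sets of diameter less than $\eps$ with $\mu$-null boundaries. By~\eqref{eq remove}, we may assume that $\mu_k$ vanishes on the $\mu$-null cells. Along a subsequence, for every other cell $A$, the points $b(\mu_k(\,\cdot\mid A))$ converge to some $x_A\in\overline{\conv}(A)$. By continuity, $x=\sum\mu(A)x_A$. By local convexity and compactness, the diameters of the sets $\overline{\conv}(A)$ tend to zero with $\eps$. So we may replace the $\mu_k$ by measures of the form $\sum\mu(A)\delta_{x_A}$, and assume that $b(\mu_k)=x$ for all $k$.

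Now $\mu_k$ is carried by $F_x\subseteq G$ and $\int a_j\,d\mu_k=0$, so $\mu_k\in\M$. By~\eqref{eq tail}, the compact set $\{y\in G\mid a_j(y)\le\rho M_j\text{ for all }j\}$ has $\mu_k$-measure at least $1-1/\rho$. Hence $\mu(G)=1$.

Next, $a_j^-$ is uniformly integrable with respect to the $\mu_k$. Otherwise, since $\int a_j^-d\mu_k\le\kappa_j$, along a subsequence there would be sets $A_k$ with $t_k=\mu_k(A_k)\to0$ and $\int_{A_k}a_j\,d\mu_k\le-\delta<0$. Then
\[a_j\big(b(\mu_k'')\big)=\frac1{1-t_k}\int_{A_k}a_j\,d\mu_k\le-\delta,\]
which contradicts~\eqref{eq remove} and lower semicontinuity at $x$. Finally, by lower semicontinuity on $G$,
\[\int\max(a_j,-\rho)\,d\mu\le\liminf_k\int\max(a_j,-\rho)\,d\mu_k\le\sup_k\int(a_j^--\rho)^+\,d\mu_k.\]
The right side tends to zero as $\rho\to\infty$. Thus $\mu\in\M$.
\end{proof}

We call $b(\mu)$ the \emph{barycentre} of $\mu$. In a locally convex space it is the usual barycentre, and in a meet semilattice it is the infimum of the support of $\mu$.

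\subsection{Integral representation}
We use the Jankov-von Neumann theorem in the following form; see~\cite[18.1 and 21.10]{Kec95}. If $A$ is an analytic subset of a product $S\times S'$ of Polish spaces and $\nu$ is a measure on $S$, then the projection of $A$ to $S$ is $\nu$-measurable, and there is a Borel map $g$ with $(u,g(u))\in A$ for $\nu$-almost every $u$ in that projection.

\begin{prop}[Measurability]\label{prop analytic}
The set $\I(K)\cup\Ry(K)$ is analytic.
\end{prop}

\begin{proof}
The complement of $\I(K)$ is a continuous image of the $\sigma$-compact set of triples $(t,y,z)$ with $[y,z]_t\notin\{y,z\}$. So $\I(K)$ is a $G_\delta$ set.

By the proof of Corollary~\ref{cor obstruction}, rays are parametrised by injective affine elements $r$ of the Polish space $C([0,\infty],K)$. The affine elements form a closed set. Such an $r$ fails to parametrise an irreducible ray in exactly two cases. The first is that $r(s)=r(s')$ for some $s\ne s'$. The second is that $r(s)=[y,z]_t$ for some $s\in(0,\infty)$, some $t$, and some $y,z$, each of which lies in $\{r(0),r(\infty)\}$ or outside $r([0,\infty])$. Both conditions are projections of $F_\sigma$ sets along $\sigma$-compact spaces, and so are $F_\sigma$. Hence $\Ry(K)$ is a continuous image of the product of a $G_\delta$ set with $(0,\infty)$.
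\end{proof}

We return to an arbitrary fixed $x\in K$. The next proof begins by maximising the integral of a strictly convex function, as in the classical metrisable case; see~\cite{Phe01}.

\begin{prop}[Reduction to finite dimension]\label{prop reduce}
There is $\nu\in\M$ such that $\nu$-almost every $u$ lies in $L$ and satisfies $\dim u<\infty$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop coord}(iv), the convex set $Q=\{u\in L\mid a_j(u)\le2M_j\text{ for all }j\}$ is compact. By lower semicontinuity, each $a_j$ is bounded on $Q$. Choose $\eps_j>0$ so that $\Phi=\sum\eps_je^{-a_j}$ converges uniformly on $Q$. Then $\Phi$ is bounded and upper semicontinuous. It is strictly convex by Proposition~\ref{prop coord}(ii).

The measures in $\M$ carried by $Q$ form a weakly compact set containing $\delta_x$. Let $\nu$ maximise $\int\Phi\,d\nu$ on this set. Then $\nu$-almost no point is the midpoint of two distinct points of $Q$. Otherwise we could select such points $y(u),z(u)$ measurably, replace $\delta_u$ by $\frac12(\delta_{y(u)}+\delta_{z(u)})$, and increase the integral.

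Let $\Omega_n=\{u\in Q\mid a_j(u)\le M_j\text{ for }j>n\}$. By~\eqref{eq tail} and the Borel-Cantelli lemma, $\nu(\bigcup\Omega_n)=1$. Let $\Omega_n'$ be the analytic set of those $u\in\Omega_n$ which can be written as
\[u=[y,z]_{1/2},\qquad y,z\in L,\qquad y\ne z,\qquad a_j(y)=a_j(z)\ \text{ for }j\le n.\]
Every $u\in\Omega_n$ with $\dim u>n$ belongs to $\Omega_n'$. Indeed, $F_u\subseteq G$, so $a_1,\dots,a_n$ induce linear functionals on $E_u$. They vanish at some $v\ne0$, and~\eqref{eq split} gives the required points $\sigma_u(\pm\eps v)\in F_u\cap J_u\subseteq L$. So it suffices to show that $\nu(\Omega_n')=0$.

Select $y=y(u)$ and $z=z(u)$ measurably on $\Omega_n'$, and replace $\delta_u$ by $\frac12(\delta_y+\delta_z)$ there. The resulting measure is in $\M$, by Proposition~\ref{prop moments}(iii). Applying~\eqref{eq tail} and the Borel-Cantelli lemma to it, we find that for almost every $u\in\Omega_n'$ we have $a_j(y),a_j(z)\le M_j$ for all large $j$.

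For such $u$ and small $t$, the points $[u,y]_t$ and $[u,z]_t$ lie in $Q$. Indeed, for $j\le n$ the value of $a_j$ is unchanged, for large $j$ it is at most $M_j$, and for the finitely many remaining $j$ we have $a_j(u)\le M_j<2M_j$. These two points are distinct by Proposition~\ref{prop coord}(ii), and their midpoint is $u$. Hence $\nu(\Omega_n')=0$.
\end{proof}

\begin{thm}[Choquet theorem for monoids]\label{thm choquet}
Let $K$ be a metrisable compact convex subset of a locally convex, semidivisible topological monoid. Then every $x\in K$ is the barycentre of a probability measure carried by $\I(K)\cup\Ry(K)$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop faces}(iv) and second countability, there are open faces $U_1,U_2,\dots$, possibly empty, which miss $x$ and cover the set $\{y\ne x\mid[x,y]_{1/2}=x\}$. Each $K\setminus U_k$ is a closed ideal containing $x$, so it contains $L$.

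Let $\nu$ be given by Proposition~\ref{prop reduce}, and fix $k$. For $\nu$-almost every $u$, Proposition~\ref{prop finite} gives finitely many points $e_i\in\I(K)\cup\Ry(K)$ and positive weights $\lambda_i$ such that
\[e_1\notin U_k\qquad\text{and}\qquad\Big[u,\sum\lambda_ie_i\Big]_{1/2}=u.\]
By Proposition~\ref{prop analytic} these conditions define an analytic set, so the data can be selected measurably. Since $G$ is a face, we have $e_i\in G$ and $\sum\lambda_ia_j(e_i)=a_j(u)$. By Proposition~\ref{prop moments}(iii),
\[\mu_k=\int\sum_i\lambda_i(u)\,\delta_{e_i(u)}\,d\nu(u)\]
belongs to $\M$. It is carried by $\I(K)\cup\Ry(K)$, and $\mu_k(U_k)<1$.

Put $\mu=\sum2^{-k}\mu_k$. By Proposition~\ref{prop moments}(ii) we have $\mu\in\M$, and so $[x,b(\mu)]_{1/2}=x$ by Proposition~\ref{prop moments}(i). For each $k$, almost surely some $\xi_i$ lies in the closed ideal $K\setminus U_k$. All later means lie there too, and so does $b(\mu)$. By the choice of the $U_k$, we conclude that $b(\mu)=x$.
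\end{proof}

\section{Conclusion}
The Krein-Milman theorems for compact sets in semidivisible groups and in semilattices are two cases of one result, and the only new objects needed between them are rays. Two extensions remain untreated here. One is a version of Theorem~\ref{thm choquet} without metrisability. The other is a version of Theorem~\ref{thm km} for locally compact sets which would contain the theorems of both~\cite{Kle57} and~\cite{Pon14}.

\end{document}
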